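# How Much Is a Context Worth? The Speedup from Patient Covariates in Fixed-Confidence Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a pure-exploration latent bandit, covariates measured before treatment hint at a patient's hidden subtype. We ask how much this hint can shorten the search for the best treatment when the error probability must be at most $\delta$ for every subtype and every value of the covariates. Let $Z$ be the matrix of pairwise overlaps between the subtypes' context distributions, let $D$ bound the KL divergence of one trial, and set $\lambda=\log(1/\delta)/D$. We prove that the largest possible speedup is, up to universal constants,
$$1+\max_{\nu}\frac{1}{\nu^\top(Z+\lambda I)\nu},$$
where $\nu$ ranges over probability vectors. This holds for every context model, every $\delta\le 1/10$ and every $D\ge1$, with no logarithmic factors. The upper bound comes from the Phantom Explorer, an algorithm which replaces the patient's context by a race between simulated ones. Its guarantee for $\lambda=0$ holds for arbitrary reward distributions.

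## 1 Introduction

Before trying treatments on a patient, a clinician can order tests. A test that points to the patient's disease subtype suggests which treatments to try first, and may spare the patient many trials. To decide whether a test is worth ordering, one would like to know how large this saving can be.

Mwai et al. (2023) model this search as fixed-confidence pure exploration in a latent bandit with a single initial context. Their objective averages the search time over the population, but their error constraint holds separately for each latent state and each context. A patient with misleading test results is therefore protected as well as any other. The context may guide the search, but it cannot serve as evidence for the recommendation.

They observe that, in a fixed model, the context disappears from the leading term of the stopping time as $\delta\to0$. This leaves open what it is worth at a given confidence level, and which property of the context distributions determines its worth. We show that the answer is an effective number of subtypes that the context can tell apart, computable by a convex quadratic program.

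**Main contributions.** **1)** We define the value of a context and the quantity $N_\lambda$ which governs it (Section 2). **2)** For every context model, we construct a problem in which the context speeds up search by a factor of order $1+N_\lambda$ (Section 3). **3)** We turn any strategy that uses the context into one that does not, with the same error guarantee and an $O(1+N_\lambda)$ slowdown in every latent state (Sections 4, 5). **4)** We work out the consequences for noisy subtype labels and scalar biomarkers (Section 6).

## 2 Problem formulation

A patient has a latent state $s\in\mathcal S=\{1,\dots,M\}$, $M\ge2$, drawn from a prior $\pi$. The context $X$ has density $p_s(x)>0$ with respect to a common $\sigma$-finite measure $dx$. We call $(p_s)_{s\in\mathcal S}$ the *context model*.

There are finitely many arms. Playing arm $a$ gives an independent reward with distribution $\mathcal N(\mu_{a,s},\sigma^2)$, and each state has a unique optimal arm $a_s^*$. We write $\mathrm{KL}_a(s,s')=(\mu_{a,s}-\mu_{a,s'})^2/(2\sigma^2)$. All distributions are known.

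To isolate what the context reveals about the state, we let rewards depend on the state alone, as in the first reward setting of Mwai et al. If rewards also depend on baseline covariates $X_0$, our upper bounds apply conditionally on $X_0$ to any further measurement $X$ which does not enter the rewards.

### 2.1 The value of a context

A *blind strategy* consists of sampling, stopping and recommendation rules which use only past actions, rewards and private randomness. Its stopping time $\tau$ takes values in $\{1,2,\dots,\infty\}$ and its recommendation is $\hat a$. It is $\delta$-PAC if
$$P_s(\tau<\infty,\ \hat a\ne a_s^*)\le\delta\qquad\text{for all }s .$$

A *contextual strategy* is a measurable family $\phi=(\phi_x)$ of blind strategies. It is $\delta$-PAC if every $\phi_x$ is, which is the constraint of Mwai et al. Its expected stopping times are
$$T(x,s)=\mathbb E_s[\tau(\phi_x)],\qquad T_s(\phi)=\int p_s(x)\,T(x,s)\,dx .$$
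Let $V$ be the infimum of $\sum_s\pi_sT_s(\phi)$ over $\delta$-PAC contextual strategies, and $V^{\rm blind}$ the infimum over $\delta$-PAC blind ones.

For $D\in[1,\infty]$, let $\mathcal R_D$ be the class of Gaussian reward models on $\mathcal S$ in which $\mathrm{KL}_a(s,s')\le D$ for all $a,s,s'$ and different states have different optimal arms. Mwai et al. make the latter assumption in both of their bounds. The *value* of the context model is
$$\Gamma(\delta,D)=\sup_{\mathcal R_D,\ \pi}\ \frac{V^{\rm blind}}{V}.$$
Our goal is to determine $\Gamma$ from the context model. Throughout, $\delta\le1/10$.

### 2.2 The effective number of subtypes

Define the overlaps $Z_{ss'}=\int\min(p_s,p_{s'})\,dx$. For $\lambda\ge0$, let
$$\frac1{N_\lambda}=\min_{\nu}\ \nu^\top(Z+\lambda I)\,\nu, \tag{1}$$
where $\nu$ ranges over probability vectors on $\mathcal S$. An uninformative context has $N_0=1$, and a nearly perfect one has $N_0\approx M$.

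Fix a minimizer $\nu$. Let $B_s=\{(x,u):0<u\le p_s(x)\}$ be the region under the graph of $p_s$, and set
$$g(x,u)=\sum_s\nu_s\,\mathbb 1[(x,u)\in B_s]\in[0,1].$$
Integrals of $g$ are taken with respect to $dx\,du$.

**Lemma 1.** *We have $\int g=1$ and $N_\lambda\int g^2\le1$. For every $s$,*
$$\int_{B_s}g+\lambda\nu_s\ge \frac1{N_\lambda}, \tag{2}$$
*with equality if $\nu_s>0$. Moreover, $N_0\ge1$ and*
$$N_\lambda\le\min\Big\{\frac M{1+\lambda},\ \int\max_sp_s\,dx,\ \Big(\int\min_sp_s\,dx\Big)^{-1}\Big\}. \tag{3}$$

The proof is in Appendix A.1.

### 2.3 The cost of verification

For a model in $\mathcal R_D$, let
$$C^*(s)=\max_{w}\min_{s'\ne s}\sum_aw_a\mathrm{KL}_a(s,s')>0,$$
where $w$ ranges over distributions on arms, and let $w(s)$ be a maximizer.

Lemma 1 of Kaufmann et al. (2016) states that, for an almost surely finite stopping time and an event $E$ determined by that time,
$$\sum_a\mathbb E_s[n_a]\,\mathrm{KL}_a(s,s')\ge\mathrm{kl}(P_s(E),P_{s'}(E)).$$
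Here $n_a$ counts the plays of arm $a$, and $\mathrm{kl}$ is the binary relative entropy. Apply this to a $\delta$-PAC $\phi_x$ at time $\min(\tau,t)$ with $E=\{\tau\le t,\hat a=a_s^*\}$, and let $t\to\infty$. For every $x$ we obtain
$$T(x,s)\ \ge\ \frac{\mathrm{kl}(1-\delta,\delta)}{C^*(s)}\ \ge\ \frac{3\log(1/\delta)}{4\,C^*(s)}. \tag{4}$$

**Remark 1.** Lemma 1 of Mwai et al. adds $\log[p_s(x)/p_{s'}(x)]$ to the left side of the change-of-measure inequality. Under a constraint which conditions on $x$, this term should be absent. For Gaussian contexts with different means it is unbounded below, whereas the expected play counts of a blind $\delta$-PAC strategy do not depend on $x$. Their posterior stopping rule also needs adjustment to meet the constraint, since a sufficiently misleading context triggers a wrong recommendation with probability near one. We use neither of these.

## 3 Lower bound on the value of a context

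**Proposition 1.** *For every context model, $\delta\le1/10$ and $D\in[1,\infty]$, with $\lambda=\log(1/\delta)/D$,*
$$\Gamma(\delta,D)\ge\frac{1+N_\lambda}{601}.$$

**Proof summary.** *We give each state one effective treatment. Randomly rounding $\nu$ produces a set $U$ of states with small average overlap, on which we place a uniform prior. A blind strategy must try a constant fraction of the corresponding treatments. A contextual strategy can prioritize them by the likelihood of the context, and its expected time is of the order of the rank of the true state plus $\lambda$. The expected rank is at most a sum of overlaps. The full proof is in Appendix A.2.*

In this construction, the context only suggests an order in which to try treatments. In other reward models it can select among entirely different adaptive designs, whose running times vary over many scales. We show next that this freedom yields at most a further constant factor.

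## 4 Algorithm

The Phantom Explorer takes a $\delta$-PAC contextual strategy $\phi$ and a parameter $\lambda\ge0$, and never observes the patient's context. Write $N=N_\lambda$ and $\varepsilon=10^{-4}$.

Call a state *light* if $\int_{B_s}g\ge1/(2N)$, and *heavy* otherwise. By (2), there are no heavy states when $\lambda=0$. When $\lambda>0$, every heavy state has $\nu_s>1/(2N\lambda)$. Hence the set $H$ of heavy states has size
$$n:=|H|\le 2N\lambda. \tag{5}$$
We use one sampling rule for light states and another for heavy states.

The algorithm interleaves subroutines, each of which sees only its own trials. A subroutine run at *speed* $v$ makes its $k$-th trial when an auxiliary clock reads $k/v$, with ties broken in a fixed order.

> **Algorithm 1: Phantom Explorer**
>
> 1. Solve (1) and compute $N$, $g$ and $H$.
> 2. Define an *attempt* to alternate trials between a race (Section 4.2) and a scout (Section 4.3) until one of them recommends an arm. Omit the scout if $H$ is empty.
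> 3. Run independent attempts $k=1,2,\dots$ at speeds $1/k^2$.
> 4. Stop and recommend according to Section 4.4.

### 4.1 Audited runs

Let $\chi$ be a blind $\delta$-PAC strategy and let $\beta\in(0,1)$. An *audited run of $\chi$ at level $\beta$* begins by running $\chi$ once. Suppose that this first run stops after $t$ trials and recommends $a$.

The audit keeps a score, initially 1, and repeatedly reruns $\chi$ from scratch, cutting each rerun off after $t$ trials. The score rises by one if the rerun recommends $a$ within this limit, and falls by one otherwise. The audit *fails* when the score reaches 0 and *passes* when it reaches $r=1+\lceil\log_2(1/\beta)\rceil$.

**Lemma 2.** *In every state $s$:*

1. *The probability that a wrong arm is recommended and passes its audit is at most $\beta\delta$.*
2. *If $T=\mathbb E_s[\tau(\chi)]$ is finite, then with probability at least $1/15$ the first run recommends $a_s^*$ within $10T$ trials and the audit passes.*
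3. *Given the first run, let $\alpha$ be the probability that the audit passes. The conditional expected number of trials in the audit is at most $t(3+12\alpha/\beta)$.*

The third property lets us charge long audits to the probability that they end the search. The proof is in Appendix A.3.

### 4.2 Sampling rule 1: The race

Draw a Poisson process of points $(x,u)$ with intensity $Ng(x,u)$. Equivalently, draw a Poisson$(N)$ number of *phantom patients*, each with a state $j\sim\nu$, a context $x\sim p_j$, and a height $u$ uniform on $(0,p_j(x)]$.

For each phantom, start an audited run of $\phi_x$ on the real patient, at level $\varepsilon g(x,u)$. The first runs proceed simultaneously, at speeds $g(x,u)$ on the race's own clock. When one stops, this clock is paused while its audit is carried out. The race recommends the first arm to pass an audit. If no phantom remains, it plays an arbitrary arm forever.

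### 4.3 Sampling rule 2: The scout

The scout is used for models in $\mathcal R_D$ with $D<\infty$ and $\lambda=\log(1/\delta)/D$. It follows Chernoff's (1959) rule on the heavy states, admitting hard states later than easy ones.

Let $\kappa_j=5D/C^*(j)\ge5$, and let $\ell_j$ be the likelihood of the scout's rewards under state $j$. At the scout's $t$-th trial, a state $j\in H$ is *eligible* if $40n\kappa_j\le t$. The *leader* is the eligible state with the largest likelihood, and the arm is drawn from $w(\text{leader})$. If no state is eligible, any arm is played.

As soon as some $j\in H$ satisfies $\ell_j\ge10n\,\ell_i$ for all $i\in H\setminus\{j\}$, the scout *nominates* $j$. Let $\chi_j$ be the blind strategy which draws $x\sim p_j$ and then runs $\phi_x$. The scout makes one audited run of $\chi_j$ at level $\varepsilon$. It recommends the resulting arm if the audit passes, and otherwise plays an arbitrary arm forever.

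### 4.4 Stopping and recommendation rule

The Phantom Explorer stops as soon as, for some $i\ge1$, at least $i$ of the first $800i$ attempts have recommended the same arm. It recommends that arm.

## 5 Upper bound on the expected stopping time of the Phantom Explorer

**Proposition 2.** *There is a universal constant $C$ with the following property. Let $\delta\le1/10$, let $\phi$ be a $\delta$-PAC contextual strategy, and let $\psi$ be the Phantom Explorer built from it.*

*(a) Take $\lambda=0$. For arbitrary reward distributions, with optimal arms possibly shared between states, $\psi$ is $\delta$-PAC and*
$$\mathbb E_s[\tau(\psi)]\le C\,N_0\,T_s(\phi)\qquad\text{for every }s.$$

*(b) Take $\lambda=\log(1/\delta)/D$. For every reward model in $\mathcal R_D$, $\psi$ is $\delta$-PAC and*
$$\mathbb E_s[\tau(\psi)]\le C\,(1+N_\lambda)\,T_s(\phi)\qquad\text{for every }s.$$

**Proof summary.** *The function $g$ sets the intensity, the speed and the error budget of the phantoms. Their expected total speed is $N\int g^2\le1$, and their total error is at most $\varepsilon\delta N\int g^2\le\varepsilon\delta$. For a light state $s$, phantoms in $B_s$ have total intensity at least $1/2$. When we integrate their expected finishing times, intensity and speed cancel:*
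$$\int_{B_s}Ng\cdot\frac{T(x,s)}{g}\ \le\ N\,T_s(\phi).$$
*So with constant probability some phantom finishes by time $O(NT_s(\phi))$. For a heavy state, the scout handles at most $2N\lambda$ candidates at a cost of $O(T_s(\phi)/\lambda)$ each, by (4). The stopping rule converts a constant probability of success into a bound in expectation. The full proof is in Appendix A.4.*

Averaging over the prior and combining with Proposition 1 answers our question.

**Corollary 1.** *For every context model, $\delta\le1/10$ and $D\in[1,\infty]$, with $\lambda=\log(1/\delta)/D$,*
$$\frac{1+N_\lambda}{601}\ \le\ \Gamma(\delta,D)\ \le\ C\,(1+N_\lambda).$$

In particular, although the search involves all states at once, the value of a context is determined up to constants by the *pairwise* total variation distances $1-Z_{ss'}$.

**Remark 2.** The per-patient constraint is essential. Suppose that the error were only bounded on average over $X$. With two states and a context which names the state correctly with probability $1-\delta$, one could stop after a single trial. The blind search time tends to infinity as the reward gaps shrink, so the speedup would be unbounded, even though $N_0\le2$.

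## 6 Examples

**A noisy subtype label.** Let $X$ equal the true state with probability $1-\eta$ and be uniform on $\mathcal S$ otherwise. Then $Z_{ss'}=\eta$ for $s\ne s'$. By convexity and symmetry, the uniform vector solves (1), so
$$N_\lambda=\Big(\eta+\frac{1-\eta+\lambda}{M}\Big)^{-1},\qquad \Gamma\asymp1+\min\Big\{\frac1\eta,\ \frac{M}{1+\lambda}\Big\}.$$
A label with a fixed noise level therefore has bounded value however many subtypes there are. By contrast, its mutual information with a uniformly distributed state grows like $(1-\eta)\log M$.

**A scalar biomarker.** Let $X\sim\mathcal N(m_s,1)$, where the means span an interval of length $\Delta$. Then $\int\max_sp_s\le1+\Delta/\sqrt{2\pi}$. By (3) and Proposition 2(a), the speedup is $O(1+\Delta)$ for every reward model.

**When the context stops mattering.** By (3), every context has bounded value once $\log(1/\delta)\ge DM$. The noisy label with $\eta\le1/M$ has unbounded value as $M\to\infty$ if $\log(1/\delta)=o(DM)$. For fixed $D$, the context can thus remain important until $\delta$ is exponentially small in the number of subtypes.

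## 7 Related work

Maillard and Mannor (2014) and Hong et al. (2020) study regret in latent bandits. Our setting comes from Mwai et al. (2023), who build on Garivier and Kaufmann (2016). Kato and Ariu (2021) and Abouei et al. (2026) consider best-arm identification with a fresh context in each round, observed before or after the action, respectively. Without a context, our problem is active sequential hypothesis testing (Chernoff, 1959; Naghshvar and Javidi, 2013), for which Gan et al. (2021) give approximation algorithms. We know of no earlier characterization of the speedup from an initial observation in this setting.

The closest comparisons are in information theory. For general decision problems with nonnegative costs on finite alphabets, Issa et al. (2020) show that the largest factor saved by an observation is $1/\int\min_sp_s$. By (3), $N_\lambda$ is never larger, and it can be much smaller: for the scalar biomarker their factor is at least $e^{\Delta^2/8}$. Arıkan (1996) and Kurri et al. (2024) study how side information reduces the number of guesses needed to find a secret. Our lower bound is a noisy version of that guessing problem. Our upper bound must also cover arbitrary adaptive experiments, preserve their error probability, and capture the dependence on $\delta$.

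The number $N_0$ is the maximum diversity, in the sense of Leinster and Meckes (2016), of the similarity matrix $Z$. Quadratic programs of this form go back to Motzkin and Straus (1965).

Several of our tools are borrowed. Time-sharing and restarts are due to Levin (1973) and Luby et al. (1993); the universal restart schedule of the latter loses a logarithmic factor, which we must avoid. Random-walk checks appear in Feige et al. (1994). Chen and Li (2015) use parallel simulation to obtain bounds on expected sample complexity. Poisson representations of channels are used by Li and El Gamal (2018), and our rounding of $\nu$ is a form of Maurey's empirical method.

## 8 Discussion & conclusion

Under a per-patient error guarantee, the largest speedup that a context can provide is of order $1+N_\lambda$. This quantity can be computed before any particular treatments are considered.

The result has limits. It concerns the most favorable reward model and prior, and a given problem may benefit much less. Our constant $C$ is very large, so the upper bound describes scaling and gives no useful numerical estimate for small models. The Phantom Explorer also switches treatments too often for clinical use. Finally, the refinement from $N_0$ to $N_\lambda$ uses Gaussian rewards and distinct optimal arms. Whether it survives when states share optimal arms remains open.

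# Appendix

## A Proofs

We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $y$ with probability at most $1/y$. We write $N=N_\lambda$.

### A.1 Proof of Lemma 1

Each $B_s$ has measure 1, and $B_s\cap B_{s'}$ has measure $Z_{ss'}$. Hence
$$\int g=1,\qquad \int_{B_s}g=(Z\nu)_s,\qquad \int g^2=\nu^\top Z\nu\le 1/N .$$
In particular, $Z$ is a Gram matrix, so (1) is convex.

At $\nu$, the derivative of the objective toward the $s$-th vertex of the simplex is $2[(Z\nu)_s+\lambda\nu_s-1/N]$. It is nonnegative, which gives (2). The $\nu$-average of these derivatives is zero, so equality holds on the support of $\nu$.

Since $Z_{ss'}\le1$, we have $N_0\ge1$. Since $Z$ is entrywise nonnegative with unit diagonal, $1/N\ge(1+\lambda)\|\nu\|_2^2\ge(1+\lambda)/M$. The support of $g$ has measure at most $\int\max_sp_s$, so Cauchy–Schwarz gives $1\le(\int g^2)\int\max_sp_s$. Finally, every entry of $Z$ is at least $\int\min_sp_s$. These three facts give (3). ∎

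### A.2 Proof of Proposition 1

**The instance.** For $U\subseteq\mathcal S$, put $Q(U)=\sum_{s,s'\in U}Z_{ss'}+\lambda|U|$. Let $\theta_s=(1+\lambda)N\nu_s$. On the support of $\nu$, equality in (2) gives $1/N\ge(1+\lambda)\nu_s$, so $\theta_s\le1$.

Include each $s$ in $U$ independently with probability $\theta_s$. Then $\mathbb E|U|^2\ge(1+\lambda)^2N^2$, and
$$\mathbb EQ(U)\le(1+\lambda)\sum_s\theta_s+\theta^\top Z\theta\le2(1+\lambda)^2N .$$
Thus $|U|^2-NQ(U)/2$ has nonnegative mean. It vanishes on the empty set, and $U$ is nonempty with positive probability. We can therefore fix a set $U$ of size $m\ge1$ with
$$m^2\ge NQ(U)/2. \tag{6}$$

Let $\pi$ be uniform on $U$. Take $M$ arms with means
$$\mu_{a,s}=\sigma\sqrt{2d}\;\mathbb 1[a=s],\qquad d=\min\{D,\log(1/\delta)\}\ge1 .$$
This model lies in $\mathcal R_D$, and $\log(1/\delta)/d\le1+\lambda$.

**Blind strategies.** We claim that $V^{\rm blind}\ge m/10$. This is clear for $m=1$. For $m\ge2$, put $t=\lceil m/2\rceil-1$.

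Couple the run of a blind $\delta$-PAC strategy in state $s$ with a reference run in which all means are zero, so that the two agree until arm $s$ is first played. If the former recommends $s$ within $t$ trials, then the reference run plays or recommends $s$ within $t$ trials. A reference run does this for at most $t+1$ arms. Therefore
$$\frac1m\sum_{s\in U}P_s(\tau\le t)\le\delta+\frac{t+1}m\le\frac1{10}+\frac23 .$$
The average stopping time is at least $(m/2)(7/30)\ge m/10$.

**A contextual strategy.** Given $x$, rank the states in $U$ by decreasing $p_s(x)$, followed by the remaining states. Label the arms by these ranks.

Give each arm an independent infinite stream of rewards. Let $W_k(i)$ be the log-likelihood ratio of mean $\sigma\sqrt{2d}$ against mean 0, computed from the first $i$ rewards of arm $k$. After $i$ plays, arm $k$ has index $W_k(i)-\log(2k^2)$. Always play an arm of largest index. Stop and recommend an arm when its index reaches $\log(1/\delta)$.

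Fix any $x$ and $s$, and let $R=R(x,s)$ be the rank of $s$. For $k\ne R$, the process $e^{W_k}$ is a martingale started at 1. The error probability is thus at most $\sum_k\delta/(2k^2)\le\delta$, so the strategy is $\delta$-PAC.

For its running time, note that $\mathbb Ee^{-W_R(i)/2}=e^{-id/4}$, and that $\mathbb Ee^{W_k(i)/2}=e^{-id/4}$ for $k\ne R$. Also, for $y\ge0$,
$$\sum_{i\ge0}\min\{1,e^{y/2-id/4}\}\le \frac{2y}d+1+\frac1{1-e^{-1/4}}\le \frac{2y}{d}+6. \tag{7}$$

Arm $R$ is played an $(i+1)$-th time only if $W_R(i)<\log(2R^2/\delta)$. By Markov's inequality and (7), its expected number of plays is at most
$$\frac{2\log(2R^2/\delta)}{d}+6\le2\lambda+10R .$$

For the other arms, let $\xi=-\inf_{i\ge0}W_R(i)\ge0$ and $R'=Re^{\xi/2}$. Since $e^{-W_R}$ is a martingale, $P(\xi>y)\le e^{-y}$, and so $\mathbb ER'\le2R$.

The index of arm $R$ never falls below $-\xi-\log(2R^2)$. Hence an arm $k\neq R$ is played an $(i+1)$-th time only if $W_k(i)\ge-2\log(R'/k)$. In particular, it is never played if $k>R'$. The variable $\xi$ is independent of the other arms' streams. Given $\xi$, their expected total number of plays is therefore, by (7), at most
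$$\sum_{k\le R'}\big(4\log(R'/k)+6\big)\le4\int_0^{R'}\log(R'/y)\,dy+6R'=10R' .$$
Altogether, $T(x,s)\le30R(x,s)+2\lambda$.

For $s\in U$, we have $R(x,s)\le\sum_{s'\in U}\mathbb 1[p_{s'}(x)\ge p_s(x)]$, and so
$$\int p_s(x)R(x,s)\,dx\le\sum_{s'\in U}Z_{ss'} .$$
It follows that $V\le30Q(U)/m$. By (6),
$$\Gamma\ge\frac{m^2}{300\,Q(U)}\ge\frac N{600}.$$
Since also $\Gamma\ge1$, we get $601\,\Gamma\ge1+N$. ∎

### A.3 Proof of Lemma 2

Given the outcome $(t,a)$ of the first run, each rerun raises the score with probability $f=P_s(\tau(\chi)\le t,\hat a=a)$. This is almost surely positive. With $q=(1-f)/f$, the gambler's ruin formula gives
$$\alpha=\frac1{1+q+\dots+q^{r-1}}.$$
By the choice of $r$, we have $2^{-(r-1)}\le\beta$ and $2^r\le4/\beta$.

*Part 1.* The first run recommends a wrong arm with probability at most $\delta$. In that case $f\le\delta$, so $q\ge2$ and $\alpha\le\beta$.

*Part 2.* Let $F(t)=P_s(\tau(\chi)\le t,\hat a=a_s^*)$. Markov's inequality gives $F(10T)\ge9/10-\delta\ge4/5$. Let $t_0$ be the least integer with $F(t_0)\ge2/3$. With probability at least $4/5-2/3=2/15$, the first run recommends $a_s^*$ at a time in $[t_0,10T]$. Then $f\ge2/3$, so $q\le1/2$ and $\alpha\ge1/2$.

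*Part 3.* Each rerun uses at most $t$ trials. If $f\le1/3$, the score has drift at most $-1/3$, so the expected number of reruns is at most 3.

Suppose that $f>1/3$. Let $v_i$ be the expected number of reruns begun at score $i$, with $v_r=0$. For $1\le i<r$, the number of moves from $i$ to $i+1$, minus the number from $i+1$ to $i$, is the indicator that the audit passes. Hence
$$fv_i-(1-f)v_{i+1}=\alpha .$$
This gives $v_i\le3\alpha+2v_{i+1}$, and so $v_i\le3\alpha(2^{r-i}-1)$. Summing, $\sum_iv_i\le3\alpha\,2^r\le12\alpha/\beta$. ∎

### A.4 Proof of Proposition 2

Give every subroutine its own independent reward streams and randomness. This does not change the law of the algorithm, and it defines the outcome of a subroutine even if the algorithm never completes it. Write $T_s=T_s(\phi)$. In the running-time bounds we may assume that $T_s<\infty$. All constants hidden in $O(\cdot)$ are universal.

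**Step 1: The error of an attempt.** By Lemma 2(1), the expected number of phantoms whose audited run passes with a wrong arm is at most
$$\int Ng\cdot\varepsilon g\,\delta\le\varepsilon\delta .$$
Each $\chi_j$ is a mixture of $\delta$-PAC strategies, so it is $\delta$-PAC. Whichever state is nominated, the scout therefore errs with probability at most $\varepsilon\delta$. Thus, in every state, an attempt errs with probability at most $2\varepsilon\delta$.

**Step 2: The race in a light state.** Let $s$ be light. Set $h=40NT_s$ and
$$G=\{(x,u)\in B_s:\ T(x,s)\le4NT_s\,g(x,u)\}.$$
Since $\int_{B_s}T(x,s)\,dx\,du=T_s$, we have
$$N\int_{B_s\setminus G}g\le\int_{B_s}\frac{T(x,s)}{4T_s}=\frac14,\qquad\text{and hence}\qquad N\int_Gg\ge\frac14 .$$

Consider the phantoms in $G$ for which the event of Lemma 2(2) occurs. By Poisson thinning, their number is Poisson with mean at least $1/60$. Each of them completes its first run by clock time $10T(x,s)/g(x,u)\le h$ and passes its audit. So the race makes a recommendation by clock time $h$ with probability at least $1-e^{-1/60}\ge1/61$.

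We next count the trials made up to clock time $h$, including audits. The expected sum of $g$ over all phantoms is $N\int g^2\le1$. First runs therefore use at most $h$ trials in expectation.

An audit begun by time $h$ at a phantom $(x,u)$ has cutoff $t\le hg(x,u)$. By Lemma 2(3), its expected cost given the past is at most
$$3h\,g(x,u)+\frac{12h}{\varepsilon}\,\alpha ,$$
where $\alpha$ is its conditional probability of passing. The expected sum of $\alpha$ over the audits actually carried out equals the expected number of them that pass. This is at most 1, because the race ends at the first pass. The expected total number of trials up to time $h$ is thus at most $(4+12/\varepsilon)h$.

By Markov's inequality, with probability at least $1/61-1/200$, the race makes a recommendation within $200(4+12/\varepsilon)h=O(NT_s)$ trials.

**Step 3: The scout in a heavy state.** This step is needed only in part (b) with $D<\infty$.

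For $0\le y\le D$, concavity and $D\ge1$ give $1-e^{-y/4}\ge y(1-e^{-D/4})/D\ge y/(5D)$. Consequently, for all $i\ne j$,
$$\sum_aw_a(j)\,e^{-\mathrm{KL}_a(i,j)/4}\le1-\frac1{\kappa_j}. \tag{8}$$

Let $s\in H$ be the true state. For the analysis, continue the scout's leader-based sampling after it nominates a state. For $j\in H\setminus\{s\}$, set $Y_j=(\ell_j/\ell_s)^{1/2}$. Playing arm $a$ multiplies $Y_j$ by a factor with conditional mean $e^{-\mathrm{KL}_a(s,j)/4}$. So $Y_j$ is a nonnegative supermartingale started at 1.

Consider the window of trials $t\in[40n\kappa_s,80n\kappa_s]$, which contains at least $39n\kappa_s$ trials. In this window $s$ is eligible, and every eligible $j$ has $\kappa_j\le2\kappa_s$. We bound the probabilities of three events.

*(i) A state other than $s$ is nominated.* This requires one of the martingales $\ell_j/\ell_s$ to reach $10n$. By Ville's inequality and a union bound, it has probability at most $1/10$.

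*(ii) More than $20n\kappa_s$ trials in the window are led by states other than $s$.* Whenever $j\ne s$ leads in the window, $Y_j\ge1$. By (8), the conditional expected decrease of $Y_j$ at that trial is at least $1/(2\kappa_s)$. The total expected decrease of $Y_j$ is at most 1, so $j$ leads at most $2\kappa_s$ of these trials in expectation. Summing over $j$ and applying Markov's inequality, the event has probability at most $1/10$.

*(iii) Event (ii) does not occur, but no state is nominated by the end of the window.* Let $L$ count the trials led by $s$ so far. By (8), $e^{L/\kappa_s}\sum_jY_j$ is a nonnegative supermartingale started below $n$. On this event, at the end of the window, $L\ge19n\kappa_s$ and some $Y_j$ exceeds $(10n)^{-1/2}$. Its probability is therefore at most $n(10n)^{1/2}e^{-19n}<1/10$.

Thus, with probability at least $7/10$, the scout nominates $s$ within $80n\kappa_s$ trials. Inequality (4) gives $\kappa_s\le7T_s/\lambda$. Together with (5), this yields
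$$80n\kappa_s\le1120\,NT_s .$$

In state $s$, the strategy $\chi_s$ has mean stopping time $T_s$. By Lemma 2(2), Lemma 2(3) and Markov's inequality, its audited run passes within $10T_s\big(1+200(3+12/\varepsilon)\big)$ trials with probability at least $1/15-1/200$. Hence the scout makes a recommendation within $O((1+N)T_s)$ trials with probability at least
$$\frac7{10}\Big(\frac1{15}-\frac1{200}\Big)>\frac1{61}-\frac1{200}.$$

**Step 4: Combining attempts.** Alternating between the race and the scout costs at most a factor of two. Also, $1/61-1/200-2\varepsilon\delta>1/100$. By Steps 1–3, for each state $s$ there is a number $t_s=O((1+N)T_s)$ such that an attempt recommends $a_s^*$ within $t_s$ trials with probability at least $1/100$. Call such an attempt *successful*.

The Phantom Explorer errs only if, for some $i$, at least $i$ of the first $800i$ attempts err. By independence, this has probability at most
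$$\sum_{i\ge1}\binom{800i}{i}(2\varepsilon\delta)^i\le\sum_{i\ge1}(1600e\,\varepsilon\delta)^i\le\sum_{i\ge1}(\delta/2)^i\le\delta .$$

Let $J$ be the least $i\ge1$ such that at least $i$ of the first $800i$ attempts are successful. The number of successes among the first $800i$ attempts is binomial with mean at least $8i$. A Chernoff bound gives $P(J>i)\le e^{-i}$, and hence $\mathbb EJ^2\le4$.

The algorithm stops by the time its outer clock reads $(800J)^2t_s$. The speeds of the attempts sum to less than 2, so
$$\mathbb E_s[\tau(\psi)]\le8\cdot800^2\,t_s=O\big((1+N)\,T_s\big).$$

This proves (b). When $\lambda=0$, every state is light, and Steps 1, 2 and 4 use neither Gaussian rewards nor distinct optimal arms. Since $1+N_0\le2N_0$, this proves (a). ∎
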